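# A sharp correction threshold for graph co-regularized transfer learning

Claude

*Autonomous unpublished manuscript*

**Abstract** The improved graph co-regularized transfer learning (IGTL) algorithm adds a correction matrix to the numerator and denominator of a multiplicative update, and it was stated never to increase the objective. This paper determines how large such a correction must be. For an $n\times c$ coefficient matrix, the published guarantee holds on all instances if and only if $nc\le 2$. If the correction is multiplied by $\theta\ge1$ and the example graph is switched off, it holds if and only if $\theta\ge\sqrt{nc/2}$. With arbitrary example graphs and $n\ge19$, no $\theta$ suffices. For $1\le\theta\le\sqrt{nc}/10$, we construct instances on which the algorithm cycles and, when $c=1$, fails to converge from almost every start. Conversely, adding $\min\{\theta v_{ij},3\}$ times the numerator gives a descent inequality with the best possible constant, for all data and graphs. At $\theta=\sqrt{nc/2}$, this rule is monotone. Among monotone corrections that are a function of $v_{ij}$ times the numerator, it is minimal within a factor of 11 everywhere, and within $1+o(1)$ as $v_{ij}\to0$.

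**Keywords** transfer learning, non-negative matrix factorization, multiplicative update algorithm, orthogonality penalty, lower bound

## 1 Introduction

Transfer learning uses labeled data from one domain to learn in another [1]. Graph co-regularized transfer learning (GTL) [2] does so through non-negative matrix factorization (NMF) with a shared basis, two graph regularizers, and an orthogonality penalty. Its multiplicative updates can oscillate. Yang, Liang, Li, and Xie [3] therefore proposed IGTL, which adds a correction matrix to both parts of the update ratio. Their Theorem 1 states that the objective is then non-increasing.

The difficulty is that the orthogonality penalty is quartic. The auxiliary functions of Lee and Seung [4] and Cai et al. [5] cover the quadratic terms. For terms of higher degree, Yang and Oja [6] and He et al. [7] obtain monotone rules by raising the update ratio to a power. For the present objective, their technique gives the power $1/4$ or $1/3$, depending on how the concave part is bounded. Mirzal [8], following Lin [9], instead enlarges the denominator by an amount chosen anew in each iteration. Other work treats limit points [10, 11], local stability [12], and general tensor models [13]. The bounds behind the power rules do not use the size of the matrix, and they shorten the steps of large and small entries alike.

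The IGTL correction is different, because it becomes negligible relative to the numerator as an entry tends to zero. Small entries thus take almost the full GTL step. We ask whether a monotone rule can have this property, and how quickly its correction may vanish. To our knowledge, neither question has been answered. The main contributions are as follows.

- We prove a size-dependent bound for the quartic penalty. It yields a closed-form monotone rule with asymptotically undamped steps on small entries, and a descent inequality with the best possible constant (Theorem 1).
- We prove a lower bound for entrywise corrections, which shows that the slope $\sqrt{nc/2}$ in this rule cannot be reduced (Theorem 2).
- We show that Theorem 1 of [3] holds exactly for $nc\le2$. We find the exact multiple of its correction that is needed without the example graph, and show that no multiple works for all graphs once $n\ge19$ (Theorem 3).
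- We show that a multiple of order $\sqrt{nc}$ is needed even to exclude cycles (Theorem 4).

## 2 GTL and IGTL

Let $X_\pi\in\mathbb R_+^{m\times n_\pi}$, $\pi\in\{s,t\}$, be the source and target data. GTL minimizes

$$
\sum_{\pi}\Big(\|X_\pi-UV_\pi^{\mathrm T}\|^2+\frac\sigma2\|V_\pi^{\mathrm T}V_\pi-I\|^2+\lambda\operatorname{tr}(U^{\mathrm T}L^u_\pi U)+\gamma\operatorname{tr}(V_\pi^{\mathrm T}L^v_\pi V_\pi)\Big)\tag{1}
$$

over $U\in\mathbb R_+^{m\times c}$ and $V_\pi\in\mathbb R_+^{n_\pi\times c}$. Here $\sigma>0$, $\lambda,\gamma\ge0$, and $\|\cdot\|$ is the Frobenius norm. Each Laplacian is $L=D-W$, where $W$ is symmetric and non-negative and $D$ is the diagonal matrix of its row sums. This is the sign convention used in the derivatives and updates of [3]. Matrix inequalities, fractions, and $\odot$ are entrywise, and $\mathbf 1$ denotes an all-ones array.

The basis is updated by

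$$
U\leftarrow U\odot\frac{\sum_\pi(X_\pi V_\pi+\lambda W^u_\pi U)}{\sum_\pi(UV_\pi^{\mathrm T}V_\pi+\lambda D^u_\pi U)},\tag{2}
$$

which does not increase (1) [4, 5]. When iterating, we assume that each feature is non-zero in some sample, or that it has a graph neighbor and $\lambda>0$. Then (2) keeps $U$ positive.

For the coefficient update, fix $U$ and one domain, and drop the indices $\pi$ and $v$. The relevant part of (1) is

$$
J(V)=\|X-UV^{\mathrm T}\|^2+\frac\sigma2\|V^{\mathrm T}V-I\|^2+\gamma\operatorname{tr}(V^{\mathrm T}LV).
$$

Its gradient is $2(P-N)$, where

$$
N=X^{\mathrm T}U+\gamma WV+\sigma V,\qquad P=VU^{\mathrm T}U+\gamma DV+\sigma VV^{\mathrm T}V .
$$

For $V>0$ and a *correction* $K\ge0$, consider

$$
V'=V\odot\frac{N+K}{P+K}.\tag{3}
$$

GTL takes $K=0$. For $\theta\ge1$ and $0<V<\mathbf 1$, let IGTL$(\theta)$ denote the choice

$$
k_{ij}=\theta\Big(\sigma v_{ij}^2+\frac{v_{ij}}{1-v_{ij}}(X^{\mathrm T}U)_{ij}\Big).\tag{4}
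$$

The algorithm of [3] is IGTL$(1)$. As observed there, the correction preserves the unit box. Indeed, $v_{ij}(WV)_{ij}\le(DV)_{ij}$ and $v_{ij}^3\le(VV^{\mathrm T}V)_{ij}$ give

$$
v_{ij}(N+K)_{ij}\le(P+K-VU^{\mathrm T}U)_{ij}.
$$

Hence $V'\le\mathbf 1$, strictly if $U>0$.

We call a rule *monotone at size $n\times c$* if $J(V')\le J(V)$ for all $m$, all $X,U\ge0$, all graphs and $\gamma\ge0$, and all admissible $V$ of that size. The argument for monotonicity in [3] treats a second-order Taylor expansion of a quartic as exact. It also varies one entry at a time, whereas (3) changes all entries together. The omitted terms are responsible for the dependence on $nc$ found below.

## 3 A correction with the optimal slope

### 3.1 Update rule

For $\theta>0$, define

$$
\mu_{ij}=\min\{\theta v_{ij},3\},\qquad k_{ij}=\mu_{ij}N_{ij},\tag{5}
$$

and put $\theta_*=\sqrt{nc/2}$. No upper bound on $V$ is required. The complete method is given in Algorithm 1.

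**Algorithm 1** Size-dependent correction

> **Input:** data, graphs, $\lambda,\gamma,\sigma$, positive $U,V_s,V_t$, and $\theta_\pi\ge\sqrt{n_\pi c/2}$.
>
> In each iteration:
> 1. Update $U$ by (2).
> 2. For $\pi\in\{s,t\}$, update $V_\pi$ by (3) and (5) with $\theta=\theta_\pi$.
>
> **Output:** $U,V_s,V_t$.

**Theorem 1.** Let $\theta>0$ and $V>0$, and suppose that $k_{ij}\ge\mu_{ij}N_{ij}$ for all $i,j$. Then (3) satisfies

$$
J(V')-J(V)\le-\sigma\Big(1-\frac{nc}{2\theta^2}\Big)\|V'-V\|^2.\tag{6}
$$

In particular, the rule is monotone when $\theta\ge\theta_*$. For the correction (5), the constant in (6) is best possible for every $n$, $c$, and $\theta$.

The proof rests on a bound for the full remainder of the quartic term,

$$
R(\Delta)=\|(V+\Delta)^{\mathrm T}(V+\Delta)\|^2-\|V^{\mathrm T}V\|^2-4\langle VV^{\mathrm T}V,\Delta\rangle .
$$

**Lemma 1.** Suppose that $e_{ij}=\Delta_{ij}/v_{ij}$ satisfies $-1<e_{ij}<1/\mu_{ij}$, and put $\alpha_{ij}=(1+\mu_{ij})/(1-\mu_{ij}e_{ij})$. Then

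$$
R(\Delta)\le4\sum_{ij}\alpha_{ij}(VV^{\mathrm T}V)_{ij}\frac{\Delta_{ij}^2}{v_{ij}}+\frac{nc}{\theta^2}\|\Delta\|^2.\tag{7}
$$

*Proof of Theorem 1.* Let $\Delta=V'-V$, so that $(P-N)_{ij}=-(P+K)_{ij}e_{ij}$. Expanding $J$ exactly gives

$$
J(V')-J(V)=-2\sum_{ij}(P+K)_{ij}\frac{\Delta_{ij}^2}{v_{ij}}+\|U\Delta^{\mathrm T}\|^2+\gamma\operatorname{tr}(\Delta^{\mathrm T}L\Delta)-\sigma\|\Delta\|^2+\frac\sigma2R(\Delta).
$$

As in [4], Cauchy–Schwarz gives $\|U\Delta^{\mathrm T}\|^2\le\sum_{ij}(VU^{\mathrm T}U)_{ij}\Delta_{ij}^2/v_{ij}$. Also, $2D-L=D+W$ is positive semidefinite. Therefore, for any $K\ge0$,

$$
J(V')-J(V)\le-\sigma\|\Delta\|^2+\frac\sigma2R(\Delta)-2\sum_{ij}(\sigma VV^{\mathrm T}V+K)_{ij}\frac{\Delta_{ij}^2}{v_{ij}}.\tag{8}
$$

At each entry, the hypothesis gives $(1+e)(P+K)=N+K\le(1+1/\mu)K$, that is,

$$
\mu(1+e)P\le(1-\mu e)K.
$$

The left side is positive, so $e<1/\mu$. Since $P\ge\sigma VV^{\mathrm T}V$, we also obtain

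$$
(\sigma VV^{\mathrm T}V+K)_{ij}\ge\sigma\alpha_{ij}(VV^{\mathrm T}V)_{ij}.
$$

Substituting this and (7) into (8) proves (6).

For sharpness, take $X=0$, $U=0$, $\gamma=0$, and $V=\varepsilon\mathbf 1$ with $\varepsilon$ small. Every entry of $V'$ equals

$$
\frac{1+\theta\varepsilon}{nc\,\varepsilon+\theta},\tag{9}
$$

which tends to $1/\theta$ as $\varepsilon\to0$. Thus $\|\Delta\|^2\to Z=nc/\theta^2$ and $J(V')-J(V)\to\sigma(Z^2/2-Z)$. This is equality in (6). ∎

### 3.2 Two auxiliary inequalities

For $u\in\mathbb R^4$, write $q(u)=\sum_{a<b}u_au_b-\sum_au_a^2$. The first inequality is elementary and of a classical type.

**Lemma 2.** Let $w_1,\dots,w_4>0$. If $w_1w_2w_3w_4\ge1$, or if two of the $w_a$ are at least 3, then $q(u)\le\frac12\sum_aw_au_a^2$.

*Proof.* We have $2q(u)=(\sum u_a)^2-3\sum u_a^2$. By Cauchy–Schwarz, it suffices that $\sum_a1/(3+w_a)\le1$. This is immediate under the second hypothesis. After clearing denominators, it reads $3p_2+2p_3+p_4\ge27$, where $p_k$ is the $k$th elementary symmetric polynomial of the $w_a$. Under the first hypothesis, the arithmetic–geometric mean (AM–GM) inequality gives $p_2\ge6$, $p_3\ge4$, and $p_4\ge1$. ∎

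Choose rows $i,l$ and columns $j,h$ independently and uniformly, and let $\mathbb E$ denote the average. For an $n\times c$ matrix $y$, write

$$
(y_1,y_2,y_3,y_4)=(y_{ij},y_{ih},y_{lh},y_{lj}).
$$

Then $\|y^{\mathrm T}y\|^2=(nc)^2\,\mathbb E[y_1y_2y_3y_4]$. The swaps $i\leftrightarrow l$ and $j\leftrightarrow h$ preserve the distribution and can move any position to any other. The second inequality controls the cubic part of $R$.

**Lemma 3.** Let $x>0$ and $0\le d<\mathbf 1$ be $n\times c$ matrices. Put

$$
z=\mathbb E\,d_1^2,\qquad T=\mathbb E[x_1d_2d_3d_4],\qquad S=\mathbb E\Big[\frac{d_1^3}{1-d_1}\,\frac{x_2x_3x_4}{x_1}\Big].
$$

Then $T^2\le\frac12z(1-z)S$.

*Proof.* Assume $z>0$, and let $\xi=d^{3/2}(1-d)^{-1/2}$ entrywise. Define

$$
\chi_h=(\mathbb E_l\,d_{lh}^2)^{1/2},\quad \bar\chi=\mathbb E_h\chi_h,\quad M_i=\mathbb E_h[\chi_hd_{ih}^2],\quad A_i=\mathbb E_h[\chi_h\xi_{ih}],\quad B_i=\sqrt{\frac{1-M_i/\bar\chi}{2}} .
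$$

Define $M_j',A_j',B_j'$ in the same way with rows and columns exchanged.

Note that $d^2=\xi^{2/3}(d^3(1-d))^{1/3}$ and $d^3(1-d)\le(d^2-d^4)/2$. Hölder's inequality and the bound $\mathbb E_h[\chi_hd_{ih}^4]\ge M_i^2/\bar\chi$ give

$$
M_i^3\le\tfrac12A_i^2\,\mathbb E_h[\chi_h(d_{ih}^2-d_{ih}^4)]\le A_i^2B_i^2M_i .
$$

Thus $M_i\le A_iB_i$. Moreover, $\mathbb E_iM_i=\mathbb E_h\chi_h^3\ge\bar\chi\,\mathbb E_h\chi_h^2=\bar\chi z$, so $\mathbb E_iB_i^2\le(1-z)/2$. The primed quantities satisfy the same bounds.

By Cauchy–Schwarz,

$$
\mathbb E_{l,h}[d_{ih}d_{lh}d_{lj}]\le\big(\mathbb E_{l,h}[d_{ih}^2d_{lh}]\;\mathbb E_{l,h}[d_{lj}^2d_{lh}]\big)^{1/2}\le(M_iM_j')^{1/2}.
$$

Multiplying by $x_{ij}$, averaging, and applying Cauchy–Schwarz again yields

$$
T^2\le\mathbb E[x_{ij}A_iB_j']\;\mathbb E[x_{ij}B_iA_j'].\tag{10}
$$

The first factor equals $\mathbb E_{j,h}\big[B_j'\chi_h\,\mathbb E_i[x_{ij}\xi_{ih}]\big]$. Its square is therefore at most

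$$
\frac{z(1-z)}2\,\mathbb E_{j,h}\big(\mathbb E_i[x_{ij}\xi_{ih}]\big)^2\le\frac{z(1-z)}2\,\mathbb E_{j,h}\Big[\mathbb E_i\Big[\frac{x_{ij}\xi_{ih}^2}{x_{ih}}\Big]\mathbb E_l[x_{lj}x_{lh}]\Big]=\frac{z(1-z)}2S.
$$

By transposition, the second factor in (10) obeys the same bound. ∎

### 3.3 Proof of Lemma 1

Put $x=\theta V$ and $\delta=\theta\Delta=x\odot e$. Let

$$
\omega=x_1x_2x_3x_4,\qquad F(e)=\prod_{a=1}^4(1+e_a)-1-\sum_{a=1}^4e_a .
$$

After multiplication by $\theta^4/(nc)^2$, inequality (7) becomes

$$
\mathbb E\Big[\omega\Big(F(e)-\sum_a\alpha_ae_a^2\Big)\Big]\le\mathbb E\,\delta_1^2.\tag{11}
$$

Let $e^+=\max\{e,0\}$ and $e^-=\min\{e,0\}$. Then

$$
F(e)-F(e^+)-F(e^-)=\Big(\prod_a(1+e_a^+)-1\Big)\Big(\prod_a(1+e_a^-)-1\Big)\le0 .
$$

The other terms of (11) are additive under this splitting. Hence it suffices to treat $e\le0$ and $e\ge0$ separately. We call an entry *large* if $x>3$ and *small* otherwise.

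**Decreasing entries.** Let $u=-e\in[0,1)$, so that $\alpha=1+\mu(1-u)/(1+\mu u)$. We show that, for every choice of the four positions,

$$
F(-u)-\sum_au_a^2\le\sum_au_a^2\Big(\frac{\mu_a(1-u_a)}{1+\mu_au_a}+\frac{x_a^2}{4\omega}\Big).\tag{12}
$$

Multiplying by $\omega$ and averaging then gives (11).

Relabel so that $u_1$ is largest, and let $s_1,s_2,s_3$ be the elementary symmetric polynomials of $u_2,u_3,u_4$. The left side of (12) is $q(u)-u_1s_2-(1-u_1)s_3$. Since $s_1^2\ge3s_2$,

$$
q(u)=u_1s_1-u_1^2+3s_2-s_1^2\le3s_2-\tfrac34s_1^2\le\tfrac34s_2 .
$$

The left side of (12) is thus at most both $q(u)$ and $(1-\frac43u_1)q(u)$. We may therefore assume that $q(u)>0$ and $u_1<3/4$.

The weights $w_a=\mu_a+x_a^2/(2\omega)$ satisfy the hypothesis of Lemma 2:

- If at least two entries are large, their weights exceed 3.
- If only $x_b$ is large, then $\prod w_a\ge x_b/2>1$.
- If none is large, AM–GM gives $w_a\ge\frac32(x_a^4/\omega)^{1/3}$, so $\prod w_a>1$.

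Consequently, the left side of (12) is at most $\frac12\sum_a(1-\frac43u_a)w_au_a^2$. Now (12) follows from $\mu_a\le3$ and

$$
2(1-u)-(1-\tfrac43u)(1+3u)=4u^2-\tfrac{11}3u+1>0 .
$$

**Increasing entries.** Now let $e\ge0$. At a small entry, $\delta<1$, and we put

$$
d=\delta,\qquad y=\frac{x}{1-d},\qquad \tilde\alpha=1+y.
$$

At a large entry, $e<1/3$, and we put $d=0$ and $\tilde\alpha=4/(1-3e)$. In both cases, $\alpha=\tilde\alpha+d/(1-d)$. We claim that

$$
\omega\Big(F(e)-\sum_a\tilde\alpha_ae_a^2\Big)\le\prod_ad_a+\frac43\sum_ax_a\prod_{b\ne a}d_b+\frac1{36}\sum_ad_a^2(1-d_a)+\frac14\sum_a(\delta_a^2-d_a^2).\tag{13}
$$

This inequality is symmetric in the four positions, and all terms on its right side are non-negative.

*Case 1: no large entry.* Here

$$
\omega F(e)=\omega\sum_{a<b}e_ae_b+\sum_ax_a\prod_{b\ne a}d_b+\prod_ad_a.
$$

It suffices to apply Lemma 2 with $w_a=2y_a+x_a^2(1-d_a)/(18\omega)$. By AM–GM, $w_a\ge3(x_a^4/(18\omega))^{1/3}$, so $\prod w_a\ge1$.

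*Case 2: entries 1 and 2 are large, and the others are arbitrary.* Put $\bar e=(e_1+e_2)/2<1/3$, $\eta=(e_3+e_4)/2$, and $\zeta=e_1+e_2+e_1e_2\le7\bar e/3$. Since

$$
F(e)=e_1e_2+2\zeta\eta+(1+\zeta)e_3e_4,
$$

we have

$$
F(e)-e_3^2-e_4^2\le\bar e^2+2\zeta\eta-(1-\zeta)\eta^2\le\bar e^2+\frac{\zeta^2}{1-\zeta}\le\frac{8\bar e^2}{1-3\bar e}\le\sum_{a=1}^2\frac{4e_a^2}{1-3e_a}.
$$

The last step is convexity. Thus the left side of (13) is non-positive.

*Case 3: only entry 1 is large.* In this case, sums and products run over $a=2,3,4$. Let $s_1,s_2,s_3$ be the elementary symmetric polynomials of $e_2,e_3,e_4$. Let $r_a$ be the product of the two of these with index other than $a$. Then

$$
F(e)=e_1s_1+(1+e_1)(s_2+s_3),\qquad \omega(1+e_1)s_3\le\tfrac43x_1d_2d_3d_4 .
$$

Since $x_1>3$ and $1/x_a=1/y_a+e_a$,

$$
\frac{\delta_1^2}{4\omega}\ge\frac34e_1^2\Big(\frac1{\prod y_a}+\sum\frac{r_a}{y_a}\Big).
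$$

Put $\Gamma=\sum(1+y_a)e_a^2-s_2$. As $\tilde\alpha_1\ge4$, it remains to prove

$$
e_1s_2\le\frac\Gamma3+\frac34e_1^2\sum\frac{r_a}{y_a},\qquad e_1s_1\le\frac{2\Gamma}3+e_1^2\Big(4+\frac3{4\prod y_a}\Big).\tag{14}
$$

Schur's inequality of degree four states that, for $t_2,t_3,t_4\ge0$,

$$
\sum t_a^4+t_2t_3t_4\sum t_a\ge\sum_{a<b}t_at_b(t_a^2+t_b^2).
$$

With $t_a=\sqrt{e_a}$, its right side is at least $2s_2$. Hence

$$
s_2\le\Big(\sum e_a^2-s_2\Big)+\sum e_a\sqrt{r_a}.
$$

Multiply by $e_1<1/3$, note that $\sum e_a^2\ge s_2$, and use $e_1e_a\sqrt{r_a}\le\frac13y_ae_a^2+\frac34e_1^2r_a/y_a$. This proves the first inequality in (14).

For the second, put $Y=\sum y_a$. Convexity gives $\sum(\frac32+y_a)^{-1}\le\frac43+(\frac32+Y)^{-1}$. By Cauchy–Schwarz,

$$
\Gamma=\sum\Big(\frac32+y_a\Big)e_a^2-\frac{s_1^2}2\ge\frac{Y}{9+4Y}s_1^2 .
$$

Also, $\prod y_a\le Y^3/27$. By AM–GM, it suffices that

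$$
\frac83\cdot\frac Y{9+4Y}\Big(4+\frac{81}{4Y^3}\Big)\ge1,\quad\text{that is,}\quad\frac{20}3Y+\frac{54}{Y^2}\ge9 .
$$

The first summand exceeds 9 when $Y\ge2$, and the second does when $Y\le2$. This proves (13).

Finally, average (13), with $z,S,T$ as in Lemma 3. Opposite positions are independent, so

$$
\mathbb E\prod_a d_a\le\tfrac12\mathbb E[d_1^2d_3^2+d_2^2d_4^2]=z^2.
$$

Moreover, $\mathbb E[d_1^2(1-d_1)]\le z-\mathbb E\,d_1^4\le z(1-z)$. The left side of (11) is therefore at most

$$
-4S+z^2+\frac{16}3T+\frac19z(1-z)+\mathbb E\,\delta_1^2-z .
$$

Lemma 3 and AM–GM give $\frac{16}3T\le4S+\frac89z(1-z)$. Hence this expression is at most $\mathbb E\,\delta_1^2$, which proves (11). ∎

### 3.4 Step length and complexity

Near $N_{ij}=P_{ij}$, rule (5) takes the fraction $1/(1+\mu_{ij})$ of the GTL step, to first order. This is never below the fraction $1/4$ of the fourth-root rule. It exceeds the fraction $1/3$ of the cube-root rule when $\theta v_{ij}<2$, and it tends to 1 as $v_{ij}\to0$.

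If $\theta_\pi>\sqrt{n_\pi c/2}$, summing (6) shows that the squared coefficient steps of Algorithm 1 have a finite sum. For $\theta_\pi=\sqrt{n_\pi c}$, this sum is at most $2/\sigma$ times the initial objective. Since GTL already computes $N$, the correction costs only $O(\sum_\pi n_\pi c)$ additional operations per iteration.

## 4 Lower bounds and examples

### 4.1 General entrywise corrections

**Theorem 2.** Let $k_{ij}=k(v_{ij},N_{ij})$, where the function $k\ge0$ may depend on $n$, $c$, and $\sigma$. Suppose that (3) is monotone at size $n\times c$ for all $V>0$, at least when $\gamma=0$.

(a) If $x=\theta_*v\le1/2$, then $k(v,\sigma v)\ge\sigma v\,x(\sqrt{1-x^2}-x)$.

(b) If $k(v,N)=g(v)N$, then $g(v)\ge\frac1{11}\min\{\theta_*v,3\}$ for every $v>0$, and $\liminf_{v\to0}g(v)/v\ge\theta_*$.

*Proof.* Take $V=v\mathbf 1$, and put $\tau=ncv^2=2x^2$. Then $\|V^{\mathrm T}V-I\|^2=(\tau-1)^2+c-1$.

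(a) Let $X=0$, $U=0$, and $\kappa=k(v,\sigma v)/(\sigma v)$. Then $V'=\rho V$ with $\rho=(1+\kappa)/(\tau+\kappa)$. Monotonicity requires $\tau\rho^2-1\le1-\tau$, or $\rho\le\sqrt{1-x^2}/x$. Solving for $\kappa$ gives the claim.

(b) Part (a) gives the limit, and it gives the bound for $x\le1/2$. Let $x\ge1/2$, so that $\tau\ge1/2$, and suppose that $g=g(v)<3/11$. Put $\nu=2\tau/(1-g)\ge1$. Take $m=1$, $U=\eta\mathbf 1$, and $X=\sigma(\nu-1)v\eta^{-1}\mathbf 1$, so that $N=\sigma\nu V$. As $\eta\to0$, we have $V'\to2V$ and

$$
J(V')-J(V)\to\sigma\tau\Big[\tau\Big(\frac{15}2-\frac4{1-g}\Big)-1\Big]>0 .
$$

This contradiction shows that $g(v)\ge3/11$. ∎

In particular, a single function $g$ that works at all sizes must satisfy $g\ge3/11$ everywhere. Within this class, undamped steps on small entries are possible only if the rule depends on the size.

### 4.2 The range of validity of IGTL

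**Theorem 3.** Let $\theta\ge1$.

(a) For $\gamma=0$, IGTL$(\theta)$ is monotone at size $n\times c$ if and only if $nc\le2\theta^2$.

(b) With arbitrary graphs and $\gamma\ge0$, IGTL$(1)$ is monotone at size $n\times c$ if and only if $nc\le2$.

(c) With arbitrary graphs and $\gamma\ge0$, IGTL$(\theta)$ is not monotone at any size with $n\ge19$, whatever the value of $\theta$.

In each negative case, there are positive data and a positive start, with $n_s=n_t=n$, for which a complete iteration increases (1).

*Proof.* If $\gamma=0$, then (4) is at least $\theta v_{ij}N_{ij}$. Sufficiency in (a) thus follows from Theorem 1.

If $nc\le2$, then $V$ is a row or a column. Put $G=\|V\|^2$ and $G'=\|V'\|^2$. We have $VV^{\mathrm T}V=GV$ and $R(\Delta)=(G'-G)^2+2G\|\Delta\|^2$. Using $k_{ij}\ge\sigma v_{ij}^2$ and $G\ge v_{ij}^2$ in (8),

$$
J(V')-J(V)\le\frac\sigma2\Big[\Big(\sum_{ij}(v_{ij}+v_{ij}')\Delta_{ij}\Big)^2-2\sum_{ij}(1+v_{ij})^2\Delta_{ij}^2\Big].
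$$

This is non-positive, because $v'_{ij}\le1$ and there are at most two terms. Sufficiency in (b) follows.

For the counterexamples, use identical domains, $\lambda=0$, data $\eta X_0$ with $X_0>0$, and initial basis $\eta\mathbf 1$. For a fixed initial $V$, the basis after (2) is positive and of order $\eta$. All terms involving $X$ or $U$ then vanish as $\eta\to0$.

For (a) and (b), take $\gamma=0$ and $V=\varepsilon\mathbf 1$. As $\eta\to0$, the updated entries tend to (9). As $\varepsilon\to0$ afterwards, the change in each domain tends to $\sigma(Z^2/2-Z)$, where $Z=nc/\theta^2$. This is positive when $nc>2\theta^2$.

For (c), take $\gamma=3c\sigma$ and the unit-weight star with center 1 and $r=n-1$ leaves. This is the symmetrized nearest-neighbor graph when the columns of $X_0$ are $\mathbf 1$ and the sums of $\mathbf 1$ with $r$ distinct coordinate vectors. Let the first row of $V$ have entries $1-\zeta$, and let all other entries be $\varepsilon$.

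Take the limits $\zeta\to0$, $\eta\to0$, and $\varepsilon\to0$, in this order. The first sends the correction in row 1 to infinity, so that row stays at 1. After the second, every other entry is updated to

$$
\frac{\gamma+\sigma\varepsilon+\theta\sigma\varepsilon^2}{\gamma+\sigma c(1+r\varepsilon^2)+\theta\sigma\varepsilon},
$$

which tends to $3/4$. In the limit, the squared norm of each column rises from 1 to $1+9r/16$, while the graph term falls by $15\gamma cr/16$. The change in each domain is

$$
\frac{9\sigma r}{16}\Big[c^2\Big(\frac{9r}{32}-4\Big)-c\Big],
$$

which is positive for $r\ge18$. ∎

These increases are strict, so they persist for nearby data and starts and for nearby positive values of $\lambda$ and $\gamma$. The failure in (c) occurs because (4) omits the graph term $\gamma WV$, which (5) includes.

The real datasets in [3] have $1570\le nc\le14400$, far outside the range in (b). Our examples use other data and parameters, so they do not contradict the experiments reported there.

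### 4.3 Failure of convergence

An occasional increase of the objective need not prevent convergence. The next theorem shows that convergence itself can fail when $\theta$ is a constant factor below $\theta_*$.

**Theorem 4.** Let $\theta\ge1$, $n_s=n_t=n$, $nc\ge100\theta^2$, and $\gamma=0$.

(a) There are an instance and a positive start for which IGTL$(\theta)$ leaves $U$ fixed and exchanges two distinct matrices $V_s$ and $V_t$ in every iteration. The objective is constant along this orbit.

(b) If $c=1$, there is an instance on which the iterates $(U,V_s,V_t)$ fail to converge for Lebesgue-almost every start with $U>0$ and $0<V_\pi<\mathbf 1$.

*Proof.* By rescaling $X$ and $U$, assume that $\sigma=1$. In both domains, use $m=101$ features, the unit-weight complete feature graph, and data whose first row is $x_0\mathbf 1$ and whose other rows are zero. For $G,\lambda>0$, the solution of $(GI+\lambda L^u)u=(f,0,\dots,0)^{\mathrm T}$ is

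$$
u=u_0(1,\varepsilon,\dots,\varepsilon)^{\mathrm T},\qquad\varepsilon=\frac\lambda{G+\lambda},\qquad u_0=\frac f{G(1+100\varepsilon)}.\tag{15}
$$

(a) Put $v=1/(10\theta)$ and $\tau=ncv^2\ge1$. Start from $V_s=v\mathbf 1$ and $V_t=2v\mathbf 1$. Let every column of $U$ be (15) with $G=5\tau$ and $f=3nvx_0$. Then (2) fixes $U$, and it still does so after $V_s$ and $V_t$ are exchanged.

Write $a=c\|u\|^2$ and $\beta=x_0u_0/v$, so that $V_\pi U^{\mathrm T}U=aV_\pi$ and $X_\pi^{\mathrm T}U=\beta v\mathbf 1$. By (3) and (4), the entry $v$ is sent to $2v$ and the entry $2v$ to $v$ exactly when

$$
2a+2\tau-\tfrac9{10}=\beta(1-p_1),\qquad a+4\tau-\tfrac{11}5=\beta(1+p_2).
$$

Here $p_1=\frac1{10(1-v)}\in(\frac1{10},\frac19]$ and $p_2=\frac1{10(1-2v)}\in(\frac1{10},\frac18]$. The solution is

$$
\beta=\frac{6\tau-7/2}{1+p_1+2p_2}>\frac95,\qquad a=\frac{1-2p_1-p_2}3\,\beta-\frac2{15}.
$$

It satisfies $\frac{31}{216}<a/\beta<\frac7{30}$, and hence $4<\beta/a<7$.

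On the other hand, (15) gives

$$
a=cu_0^2(1+100\varepsilon^2),\qquad\frac\beta a=\frac53\cdot\frac{1+100\varepsilon}{1+100\varepsilon^2}.
$$

The last expression equals $5/3$ at $\varepsilon=0$ and $55/6$ at $\varepsilon=1/10$. Some $\varepsilon\in(0,1/10)$ therefore gives the required ratio, and some $u_0>0$ gives the required $a$. Equation (15) then determines $\lambda>0$ and $x_0>0$. The objective is unchanged by the exchange because the two domains have the same data.

(b) Take $\lambda=4/9$ and $x_0^2=242/(9n)$. We first show that there is only one possible limit. Write $U=u$ and $V_\pi=v_\pi$. Let $G=\|v_s\|^2+\|v_t\|^2$, and let $\ell$ be the sum of all entries of $v_s$ and $v_t$. Update (2) is

$$
u\leftarrow\frac{(x_0\ell,0,\dots,0)^{\mathrm T}+\lambda W^uu}{G+100\lambda},\tag{16}
$$

where $W^u=W^u_s+W^u_t$. Here and in (15), $L^u=L^u_s+L^u_t$ is normalized to be the unit-weight Laplacian. That is, each domain's copy of the complete graph enters with weight $1/2$; equivalently, one keeps unit weights and uses $\lambda/2$ in (1).

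Put $a=\|u\|^2$, and let $b$ be $x_0$ times the first entry of $u$. In a coefficient update, the change of an entry $y$ of $v_\pi$ has the sign of

$$
b-(a+\|v_\pi\|^2-1)y.\tag{17}
$$

Suppose that the iterates converge, and use the same symbols for their limits. If $G=0$, then (16) makes $u$ constant, so either $u=0$ or $b>0$. In both cases, (17) is eventually positive, and the positive entries cannot tend to zero. Hence $G>0$. Then $u$ is given by (15) with $f=x_0\ell$, so $b>0$, and for the same reason no entry tends to zero.

At a limiting entry $y<1$, expression (17) vanishes. At a limiting entry $y=1$, it is non-negative. These two cases cannot occur in the same domain. It follows that all entries in both domains equal $y=\min\{1,y^\circ\}$, where $y^\circ$ is the unique positive solution of $ny^2+a-1=b/y$.

With $\tau=ny^2$, formulas (15) and (17) give

$$
\tau-1\le\frac by-a=\Big(\frac{220}{9\tau+202}\Big)^2,
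$$

with equality if $y<1$. Thus $\tau\le2<n$, so $y<1$ and $\tau=2$. The only possible limit is therefore the interior fixed point with

$$
y=\sqrt{2/n},\qquad\varepsilon=\tfrac1{10},\qquad a=\tfrac29,\qquad b=\tfrac{11}9y .
$$

At this point $y\le\theta y<1/7$, and hence

$$
\kappa:=\frac{k_{i1}}y=\theta y\Big(1+\frac{11}{9(1-y)}\Big)<\frac{131}{378}<\frac7{18}.
$$

For fixed $u$, the derivative of the update of $v_\pi$ is

$$
I-\frac{\frac{11}9I+2y^2\mathbf 1\mathbf 1^{\mathrm T}}{\frac{20}9+\kappa}.
$$

Its eigenvalues are $1-47/(20+9\kappa)<-1$ in the direction $\mathbf 1$, and $1-11/(20+9\kappa)>0$ on the orthogonal complement.

Let $\Psi$ denote a complete iteration. The perturbation $(0,\mathbf 1,-\mathbf 1)$ changes neither $G$ nor $\ell$ to first order. It is thus an eigenvector of $D\Psi$ with eigenvalue less than $-1$. Moreover, $D\Psi$ is invertible at the fixed point. Indeed, both partial updates have block triangular derivatives, and $W^u$ and the matrix above are invertible.

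We finish with the standard avoidance argument (cf. [14]). The center-stable manifold theorem [15, Theorem III.7] applies to a smooth local diffeomorphism with a fixed point at which some eigenvalue has modulus greater than 1. It states that the points whose forward orbits stay in a sufficiently small neighborhood lie in a submanifold of positive codimension. Every convergent orbit of $\Psi$ must enter this null set.

The map $\Psi$ is analytic on the connected open set of admissible starts, and $\det D\Psi$ is not identically zero. It is therefore a local diffeomorphism outside a null set, and preimages of null sets are null. A countable union over the time of entry proves (b). ∎

## 5 Conclusion

We have shown that a monotone multiplicative rule for GTL can leave small entries asymptotically undamped, and that the smallest possible slope of its relative correction is $\sqrt{nc/2}$. The published IGTL correction is monotone only for $nc\le2$. Without the example graph, it must be multiplied by at least $\sqrt{nc/2}$, and this suffices. A multiple of the same order is needed just to exclude cycles. Including the graph term in the correction gives the same threshold for all graphs.

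Our positive results concern descent and square-summable coefficient steps. We do not claim convergence of the iterates to a stationary point or better classification accuracy. The best cap in (5) and the exact constant at which cycles disappear remain open.

## References

1. Pan S J, Yang Q. A survey on transfer learning. IEEE Trans Knowl Data Eng, 2010, 22: 1345–1359
2. Long M S, Wang J M, Ding G G, et al. Transfer learning with graph co-regularization. IEEE Trans Knowl Data Eng, 2014, 26: 1805–1818
3. Yang Z Y, Liang N Y, Li Z N, et al. A convergence algorithm for graph co-regularized transfer learning. Sci China Inf Sci, 2023, 66: 132104
4. Lee D D, Seung H S. Algorithms for non-negative matrix factorization. In: Proceedings of Neural Information Processing Systems, 2001. 556–562
5. Cai D, He X F, Han J W, et al. Graph regularized nonnegative matrix factorization for data representation. IEEE Trans Pattern Anal Mach Intell, 2011, 33: 1548–1560
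6. Yang Z R, Oja E. Unified development of multiplicative algorithms for linear and quadratic nonnegative matrix factorization. IEEE Trans Neural Netw, 2011, 22: 1878–1891
7. He Z S, Xie S L, Zdunek R, et al. Symmetric nonnegative matrix factorization: algorithms and applications to probabilistic clustering. IEEE Trans Neural Netw, 2011, 22: 2117–2131
8. Mirzal A. Converged algorithms for orthogonal nonnegative matrix factorizations. 2010. ArXiv:1010.5290
9. Lin C J. On the convergence of multiplicative update algorithms for nonnegative matrix factorization. IEEE Trans Neural Netw, 2007, 18: 1589–1596
10. Zhao R B, Tan V Y F. A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization. IEEE Trans Signal Process, 2018, 66: 129–138
11. Takahashi N, Katayama J, Seki M, et al. A unified global convergence analysis of multiplicative update rules for nonnegative matrix factorization. Comput Optim Appl, 2018, 71: 221–250
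12. Badeau R, Bertin N, Vincent E. Stability analysis of multiplicative update algorithms and application to nonnegative matrix factorization. IEEE Trans Neural Netw, 2010, 21: 1869–1881
13. Hood J, Schein A. Near-universal multiplicative updates for nonnegative einsum factorization. 2026. ArXiv:2602.02759
14. Lee J D, Panageas I, Piliouras G, et al. First-order methods almost always avoid strict saddle points. Math Program, 2019, 176: 311–337
15. Shub M. Global Stability of Dynamical Systems. New York: Springer, 1987
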